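# Crowdsourced Clustering with Arbitrary Confusion Matrices: The Price of Not Knowing the Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact clustering from repeated same-cluster queries when every pair of items has its own unknown error probability below 1/2. We give one parameter-free algorithm and compare it, instance by instance, with a competitor that knows the whole confusion matrix up to the names of the items. The competitor must remain correct if this knowledge is wrong. Its budget must also cover workers who are adaptively more accurate than the matrix says, and certain enlargements of the data set by at most one copy per item. For every confusion matrix with $K$ clusters of comparable sizes, our algorithm is within a factor $\tilde O(K)$ of this competitor, and no algorithm can guarantee a factor $o(K/\log K)$. For unequal sizes the factor grows with the imbalance. The copies are unnecessary when the items of each cluster can be ordered by difficulty.

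## 1. Introduction

Crowdworkers who cannot name the species in a photograph can often tell whether two photographs show the same species. *Crowdsourced clustering* uses such noisy comparisons to recover a partition of $n$ items into an unknown number $K$ of clusters.

Chen, Vinayak and Hassibi (2023) gave an active algorithm for this task that needs no problem parameters. It compares each item with a random representative of each existing cluster, and repeats the comparison until the answer is clear. If every answer is correct with probability at least $1/2+\Delta$, it makes $\tilde O(nK/\Delta^2)$ queries. They also allow a general *confusion matrix*, with a separate gap $\Delta_{uv}$ for each pair. Their bound is then a sum of $\Delta_{uv}^{-2}$ over the pairs that the algorithm happens to choose. As they observe, an unlucky representative can be expensive.

Most difficult pairs never have to be resolved. A spanning tree in each cluster and one pair between every two clusters certify the partition. Finding easy pairs that form such a certificate costs queries too, and a good search strategy would seem to depend on the matrix. We ask how much is lost by knowing none of its $\binom n2$ entries.

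**Our Contributions:** We give an algorithm whose expected cost on every instance is $\tilde O(H)$, for an explicit quantity $H$ that accounts for bottlenecks inside clusters and for the reuse of good representatives. The guarantee holds even if workers' accuracies vary adaptively above the stated values. We then prove the following comparisons, all against competitors that must tolerate such workers.

- For every instance, our cost is within $\tilde O(\beta)$ of a benchmark in which the competitor knows the matrix up to renaming, and its budget also covers *doublings* of the instance (Theorem 4.1). The imbalance $\beta$ is $O(K)$ for clusters of comparable sizes.
- A factor $\Omega(K/\log K)$ is unavoidable (Theorem 4.2).
- Doublings can be dropped if each cluster is ordered by difficulty or is a nearly regular expander (Corollary 4.5).
- For arbitrary cluster sizes, the factor $\beta$ can be replaced by an additive term $nK/\gamma^2$, where $\gamma$ is the smallest gap between different clusters (Corollary 4.6).

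**Related Literature:** Yun and Proutiere (2014) and Mazumdar and Saha (2017) proved query lower bounds under homogeneous noise. Gupta et al. (2024) applied sequential tests to repeated queries. Teo et al. (2026) found the instance-dependent complexity of the two-parameter model as the error tolerance tends to zero. Kuroki et al. (2024) allow pair-dependent means in approximate correlation clustering, with bounds that sum over all pairs or over the pairs at random pivots. These results do not determine the cost of searching for easy pairs.

Our benchmark combines three established ideas. The first is instance optimality (Fagin et al., 2003), in the form that hides the labels (Afshani et al., 2017; Simchowitz et al., 2017; Grossman et al., 2020). The second is the monotone adversary (Blum & Spencer, 1995), used for clustering with persistent noise by Del Pia et al. (2022). The third is the local minimax practice of taking the worst case over nearby instances.

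The algorithm uses Borůvka's (1926) merging scheme, the stay-with-a-winner rule of Robbins (1952), and a randomized form of Levin's work investment strategy (see Goldreich, 2014). One step of the lower bound adapts the sunflower argument of Erdős and Rado (1960).

## 2. Problem Setup

An *instance* $P$ consists of a partition of a set $V$ of $n\ge2$ items into clusters $C_1,\dots,C_K$ of sizes $n_a$, and symmetric gaps $\Delta_{uv}\in(0,1/2]$. Put $w_{uv}=\Delta_{uv}^2$. The *imbalance* is
$$\beta=\max\Big\{K,\ \max_{a:\,n_a\ge2} n/n_a\Big\}.$$

**Model:** A *crowd for $P$* is any randomized answering rule under which each answer to Query$(u,v)$ is correct with probability at least $1/2+\Delta_{uv}$, conditionally on the entire past. The *exact crowd* answers independently with exactly these probabilities. It is the general confusion matrix model of Chen et al. (2023).

**Assumptions:** Our algorithm receives only $V$ and $\delta\in(0,1/10]$. An algorithm is *$\delta$-sound* if, for every instance and every crowd, it outputs a wrong partition with probability at most $\delta$.

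**Benchmark:** Let $\mathrm{OPT}(P)$ be the least $T$ such that some $1/10$-sound algorithm stops within $T$ queries with probability at least $0.9$, for every renaming of the items of $P$ and every crowd for the renamed instance. This algorithm may be designed for $P$.

A *doubling* of $P$ is formed as follows. Partition each nonsingleton cluster into groups, each containing at most half of the cluster. Add to the cluster a copy $u'$ of each of its items $u$, with these gaps:

- If $u,v$ are in the same group, then $\Delta_{u'v'}=\Delta_{uv}$.
- If $u,v$ are in different groups of one cluster, then $\Delta_{u'v}=\Delta_{uv}$.
- Between different clusters, copies inherit the gaps of their originals.
- All remaining new pairs receive arbitrary positive gaps.

Thus a copied group relates to the rest of the original cluster exactly as the group itself does. Let $\mathrm{OPT}^*(P)$ be the supremum of $\mathrm{OPT}$ over $P$ and its doublings.

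Throughout, $\tilde O$ hides powers of the logarithms of $n$, $1/\delta$ and the bound itself. The symbols $c,c_0,c_1,c_2$ denote positive absolute constants.

## 3. Active Clustering Algorithm

The algorithm maintains a partition $\Pi$ into *parts* that it believes lie inside clusters. It first identifies parts that it cannot cheaply tell apart from the others, and then looks for partners for them. When an item succeeds as a partner, the algorithm keeps using it until it stops paying off.

The subroutines use a budget $Q$, which is a power of two, and $L=\lceil100\log_2(Q/\delta)\rceil$.

**Test$(u,v,t)$.** Ask Query$(u,v)$ exactly $2tL$ times. Return *same* if the fraction of positive answers is at least $\frac12+\frac1{2\sqrt t}$, and *different* if it is at most $\frac12-\frac1{2\sqrt t}$. Otherwise return no verdict.

**Try$(u,v)$.** Choose $t\in\{1,2,4,\dots,Q\}$ with probability $1/(2t)$ and run Test$(u,v,t)$. With the remaining probability, return no verdict.

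**Separate$(k)$.** Give each part $Q/k$ tokens. While there are two parts that both have tokens and have not been declared different in this call, run Try on a uniform item from each, and take one token from each. If $2Q$ calls to Try are reached, stop and declare all parts *active*. Otherwise the active parts are those with no tokens left. Return the set of active parts.

**Link$(\mathcal A)$.** Let $M=|\mathcal A|$ and mark every part in $\mathcal A$ *open*. Let $\nu$ be the equal mixture of a uniform item of $V$ and a uniform item of a uniform inactive part. If there is no inactive part, $\nu$ is uniform on $V$.

To *probe with $v$*, draw $R\in\mathcal A$ uniformly. If $R$ is open and $v\notin R$, draw $u\in R$ uniformly and run Try$(u,v)$. The probe *succeeds* if the verdict is *same*. In that case record the link $uv$ and close $R$.

Perform $Q$ *rounds*. In each round, draw $v\sim\nu$ and probe with it once. If this succeeds, keep probing with $v$ until $\lceil Q/M\rceil$ consecutive probes fail.

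```
Algorithm 1  Active clustering with an unknown confusion matrix
1: Input: items V, error tolerance δ
2: for each power of two Q ≥ 2n, in increasing order do   {an epoch}
3:     Π ← the partition into singletons
4:     repeat L times                                     {a phase}
5:         for k = 1, 2, 4, ... with k < 2n do
6:             A ← Separate(k)
7:             if A is empty then output Π and stop
8:             Link(A)
9:         merge parts along all links recorded in this phase
```

## 4. Performance Guarantees

**Theorem 4.1 (Main Theorem).** *Algorithm 1 is $\delta$-sound. For every instance $P$ and every crowd for it, the expected number of queries is*
$$O\!\left(\beta\cdot \mathrm{OPT}^*(P)\cdot\log^{19}\frac{n\,\mathrm{OPT}^*(P)}{\delta}\right).$$

For clusters of comparable sizes, the dependence on $K$ is optimal up to logarithms.

**Theorem 4.2.** *For every $K\ge2$ there are instances $P_1,\dots,P_K$ with $K$ clusters, $n=\Theta(K^2)$, $\beta\le2K$ and $\mathrm{OPT}^*(P_j)=O(n^2\log n)$, such that every $1/10$-sound algorithm makes $\Omega(Kn^2)$ queries in expectation against the exact crowd of some $P_j$.*

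The main theorem follows from explicit upper and lower bounds.

**Definition 4.3.** Let $C$ be a cluster of size $N$. A *family* $\mathcal S$ consists of $m\ge1$ disjoint nonempty subsets of $C$, each of size at most $N/2$. For $R\in\mathcal S$, put $w(R,v)=|R|^{-1}\sum_{u\in R}w_{uv}$ if $v\notin R$, and $w(R,v)=0$ otherwise. Put $d(v)=\sum_{R\in\mathcal S}w(R,v)$.

Given a real $Q>0$, the *yield* $y(v)$ is the least size of a nonempty subfamily $Y(v)$ such that
$$\sum_{R\in\mathcal S\setminus Y(v)}w(R,v)\le m^2/Q.$$
The family is *$Q$-hard* if
$$\frac1N\sum_{v\in C}d(v)\,y(v)\le m^2/Q. \tag{1}$$
It is also *clean* if $d(v)\le m^2/Q$ for all $v\in\bigcup\mathcal S$.

Let $W_a$ be the supremum of the $Q$ for which $C_a$ has a $Q$-hard family. Define $W_a^\circ$ in the same way using clean families. Both are zero for a singleton cluster.

Informally, $d(v)/m$ is the rate at which a representative $v$ finds partners in the family, and $y(v)$ counts the sets that it serves before becoming too slow. Inequality (1) says that discovering and reusing representatives links at most about $m/Q$ sets per query.

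Let $\bar w_{ab}$ be the average of $w$ over $C_a\times C_b$, and set
$$X=\sum_{a<b}\frac1{\bar w_{ab}},\qquad H=\sum_a\Big(\frac n{n_a}+K\Big)W_a+X.$$

**Theorem 4.4.** *For every instance $P$:*

1. *Algorithm 1 is $\delta$-sound and makes $O(H\log^5(H/\delta))$ queries in expectation against every crowd for $P$.*
2. $\mathrm{OPT}(P)\ge c\,\big(\sum_aW_a^\circ+X/K\big)/\log^{14}n$.
3. $\mathrm{OPT}^*(P)\ge c\,\big(\sum_aW_a+X/K\big)/\log^{14}n$.

Since $H\le2\beta(\sum_aW_a+X/K)$, parts 1 and 3 prove Theorem 4.1.

Call a cluster *ordered* if its items can be numbered so that $w_{uv}\ge w_{u'v}$ whenever $u<u'$ and $v\notin\{u,u'\}$ belongs to the cluster. The order need not be known. This includes every model in which gaps are an arbitrary decreasing function of the two items' difficulties.

For a cluster $C$, let $D=\max_{u\in C}\sum_{v\in C\setminus\{u\}}w_{uv}$. Say that $C$ has *expansion $\phi$* if $\sum_{u\in R,\,v\in C\setminus R}w_{uv}\ge\phi D|R|$ whenever $R\subset C$ and $|R|\le|C|/2$.

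**Corollary 4.5 (No doublings).** *The expected cost of Algorithm 1 is $\tilde O(\beta\,\mathrm{OPT}(P))$ if all clusters are ordered. It is $\tilde O(\beta\,\mathrm{OPT}(P)/\phi)$ if all clusters have expansion $\phi\in(0,1]$. It is $\tilde O(\beta n^{2/3}\,\mathrm{OPT}(P))$ for every $P$.*

**Corollary 4.6 (Arbitrary sizes).** *There is a $\delta$-sound algorithm, with the same inputs as Algorithm 1, whose expected cost is $\tilde O(\mathrm{OPT}^*(P)+nK/\gamma^2)$ whenever all gaps between different clusters are at least $\gamma\in(0,1/2]$.*

### 4.1. Discussion

#### 4.1.1. Examples

If all gaps are at least $\Delta$, the average of $d$ is at least $m\Delta^2/2$. Hence $W_a\le2n_a/\Delta^2$ and $H\le5nK/\Delta^2$. This recovers the bound of Chen et al. (2023) up to logarithms, for all cluster sizes.

Suppose instead that the pairs of gap at least $\Delta$ merely connect $C_a$. Then $\sum_vd(v)\ge\Delta^2\sum_R1/|R|\ge\Delta^2m^2/n_a$, so $W_a\le n_a^2/\Delta^2$. If these pairs contain a spanning $r$-regular graph of constant expansion, then $\sum_vd(v)=\Omega(mr\Delta^2)$, so $W_a=O(n_a^2/(r\Delta^2))$. Both bounds are independent of the other gaps. The cost of committing to a random representative can grow without limit as those gaps shrink.

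#### 4.1.2. Why the competitor must tolerate better workers

Without this requirement, easy pairs can serve as name tags. Take two rigid, nonisomorphic connected graphs of error-free pairs, join them by one weak pair, and make all other gaps negligible. An algorithm that knows this matrix can identify every item cheaply and go directly to the weak pair. An algorithm that does not know it has $\Theta(n^2)$ candidates. Better workers erase the tags, and with them this advantage.

#### 4.1.3. Limitations

We do not prove a polylogarithmic ratio against $\mathrm{OPT}(P)$ itself for all matrices, even when $K=1$. We also do not know whether $\beta$ can be replaced by $K$ for very unequal clusters. The logarithmic exponents are not optimized.

## 5. Proofs of the Upper Bounds

**Lemma 5.1.** *Conditionally on the past, Test$(u,v,t)$ returns a wrong verdict with probability at most $e^{-L}$. If $w_{uv}\ge1/t$, it returns the correct verdict with probability at least $1-e^{-L}$. Try$(u,v)$ costs at most $L^2$ queries in expectation and returns the correct verdict with probability at least $(w_{uv}-1/Q)/8$.*

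*Proof.* The claims about Test are the Azuma–Hoeffding inequality for $2tL$ answers and deviation $1/(2\sqrt t)$. The expected cost of Try is $L(1+\log_2Q)$. If $w_{uv}\ge1/Q$, the least power of two $t\ge1/w_{uv}$ is chosen with probability at least $w_{uv}/4$. ∎

The family of all singletons shows that $W_a\ge n_a$ when $n_a\ge2$. Also $X\ge K$ when $K\ge2$. Thus $H\ge n$.

Call an epoch *large* if $Q\ge c_0HL$, where $c_0$ is sufficiently large. In the next two lemmas the epoch is large and no wrong verdict has occurred before the call in question. Every part therefore lies inside a cluster. A part is *finished* if it is a whole cluster, and $f$ is the number of unfinished parts.

**Lemma 5.2.** *Let $k$ be the least power of two that is at least $\max\{f,1\}$. With probability $1-O(H/Q)$, Separate$(k)$ returns at most $8f$ parts.*

*Proof.* A Try between finished parts $C_a,C_b$ separates them with probability at least $\bar w_{ab}/16$. So the expected number of calls between finished parts is at most $16X$. With probability at least $1-16X/Q$, there are fewer than $Q$ such calls.

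At most $fQ/k\le Q$ calls involve an unfinished part. The cap is therefore not reached, and fewer than $4Q$ tokens are spent. Fewer than $4k$ parts run out of tokens, which suffices if $f\ge1$. If $f=0$, each part starts with $Q$ tokens and none runs out. ∎

**Lemma 5.3.** *If $f\ge1$ and $M\le8f$, then Link closes at least $f/6$ parts with probability $1-O(H/Q)$.*

*Proof.* Inactive parts have been declared pairwise different, so each cluster contains at most one of them. Call an active part *useful* if

(a) it contains at most half of its cluster, or

(b) it contains more than half, and the rest of the cluster is one inactive part.

A cluster with $p\ge3$ parts has at least $p-2$ useful parts, and a cluster with two parts has at least one. So there are at least $f/3$ useful parts.

Consider the start of a round at which fewer than $f/6$ parts are closed. Let $\mathcal S_a$ consist of the open useful parts of $C_a$. Put $m_a=|\mathcal S_a|$ and $m=\sum_am_a\ge f/6\ge M/48$. Call $C_a$ *rich* if
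$$m_a\ge\frac m{4K}\quad\text{and}\quad m_a\ge\frac{m\,(n/n_a+K)W_a}{4H}.$$
Rich clusters contain at least $m/2$ of these parts. For a rich cluster,
$$\tau_a:=\frac{m_a^2}{2W_a}\ \ge\ \frac{m_am}{8H}\Big(\frac n{n_a}+K\Big)\ \ge\ \frac{m^2}{32H}. \tag{2}$$

In case (a), $\mathcal S_a$ is a family that is not $2W_a$-hard. With its functions $d$ and $y$ at that parameter, $\sum_vd(v)y(v)>n_a\tau_a$. Since $\nu(v)\ge1/(2n)$, (2) gives
$$\sum_{v\in C_a}\nu(v)d(v)y(v)\ge\frac{m_am}{16H}. \tag{3}$$

In case (b), let $R$ be the useful part, $R'$ the inactive part, and $\bar w$ the average weight between them. Put $d(v)=w(R,v)$ and $y(v)=1$. The family $\{R'\}$ is $1/\bar w$-hard, so $\bar w\ge1/W_a=2\tau_a$. The second component of $\nu$ makes the left side of (3) at least $\bar w/(2K)\ge\tau_a/K$. So (3) holds here too.

Suppose the round draws $v$ from a rich cluster $C_a$. Its first probe closes a member of $\mathcal S_a$ with probability at least $(d(v)/M-1/Q)/8$. After that, while fewer than $y(v)$ members have been closed, the open members satisfy $\sum_Rw(R,v)>\tau_a$. By (2), each further probe then succeeds with probability at least $c_1M/H$. There are at most $M$ streaks of failures. Hence the round ends before closing $y(v)$ members with probability at most $Me^{-c_1Q/H}\le1/2$.

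Using (3) and $y\le M$, the expected number of parts closed in the round is at least
$$\frac1{16}\Big(\frac{m^2}{32HM}-\frac MQ\Big)\ge\frac{c_2M}H.$$
Let $q$ be the probability that fewer than $f/6$ parts are closed at the end. At most $M$ parts can be closed, so summing over rounds gives $M\ge qQ\,c_2M/H$. ∎

**Proof of Theorem 4.4(1).** A call to Link makes at most $Q+M\lceil Q/M\rceil\le3Q$ probes. An epoch therefore makes at most $5QL^2$ calls to Try and costs at most $5QL^4$ queries in expectation. It contains a wrong verdict with probability at most $5QL^2e^{-L}\le\delta/Q$. Without wrong verdicts, any output is correct. Summing over epochs proves soundness.

Consider a large epoch. Except with probability $O(LH/Q)+\delta/Q\le0.1$, there is no wrong verdict, and the conclusions of Lemmas 5.2 and 5.3 hold for the appropriate $k$ in every phase. Each phase with $f\ge1$ then reduces the number of parts by at least $f/12\ge(|\Pi|-K)/12$. After at most $L-1$ phases we have $f=0$, and the algorithm stops in the next phase.

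The first large epoch has $Q=O(H\log(H/\delta))$, and all later epochs are large. The bound $QL^4$ grows by a factor below $5$ per epoch, while each large epoch stops the algorithm with probability at least $0.9$. Summing the expected costs finishes the proof. ∎

**Proof of Corollary 4.6.** For each power of two $Q\ge2n$ in turn, and each $t\in\{1,2,4,\dots,Q\}$, make the following attempt.

Choose a pivot and compare every remaining item with it using Test at depth $t$. Remove the pivot and the items not declared different, as a candidate cluster. Repeat until no items remain, abandoning the attempt if more than $Q/t$ tests are needed. Then run Algorithm 1 on each nonsingleton candidate with tolerance $\delta/Q^3$, abandoning after $Q$ queries in total. Output the candidates if every run returns a single cluster.

A wrong output requires a wrong verdict between pivots or an erroneous run. For a given $Q$, this has probability at most $2Qe^{-L}+\delta/(2Q)\le\delta/Q$. So the algorithm is $\delta$-sound.

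Let $t$ be the least power of two that is at least $\gamma^{-2}$. If $Q\ge2nK/\gamma^2$, the candidates are the true clusters except with probability $Qe^{-L}$. A single cluster has $H=2W_a$, so the runs cost $\tilde O(\sum_aW_a)$ in expectation. By Markov's inequality, every $Q$ beyond some $\tilde O(\sum_aW_a+nK/\gamma^2)$ succeeds with probability at least $0.9$. Each value of $Q$ costs $O(QL^2)$ queries. Sum as before and apply Theorem 4.4(3). ∎

## 6. Proofs of the Lower Bounds

### 6.1. Hiding a clean hard family

A *verifier* for a set $C$ queries only pairs in $C$, and accepts with probability at most $1/10$ against every crowd for an instance on $C$ with two or more clusters.

**Lemma 6.1.** *Let $C$ be a cluster of size $N$ with a clean $Q$-hard family, and put $\Lambda=\lceil100\log_2N\rceil$. There is a random renaming of $C$, together with a crowd for the renamed cluster, against which every verifier accepts within $Q/\Lambda^{14}$ queries with probability at most $1/2$.*

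The idea is to let each name play several randomly chosen roles at once. This only makes the workers more accurate, and it replaces a random permutation by independent bits.

*Proof.* Let the family have $m$ sets. Fix the subfamilies $Y(v)$ and put $\theta=m/Q$.

**Step 1: blocks of equal size.** We first prevent sets from being recognized by their sizes. Call $R$ *light* if $N^{-1}\sum_vw(R,v)y(v)\le2\theta$. By (1), there are $m'\ge m/2$ light sets. Put $g=\lceil\log_2N\rceil$. We construct $r\ge m/\Lambda^2$ disjoint *blocks* $B_1,\dots,B_r$ of a common size $s$, each a union of at most $g$ light sets, with $rs\le N/2$.

If $m\le8g^2$, take one light set. Otherwise let $p_j$ be the largest fraction of the $j$-element collections of light sets that have the same total size. We have $p_0=1$ and $p_g\ge1/N\ge2^{-g}$. So $p_j\ge p_{j-1}/2$ for some $1\le j\le g$. Let $\mathcal F$ be a class of collections attaining $p_j$. Each light set belongs to at most
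$$p_{j-1}\binom{m'}{j-1}\le\frac{2j}{m'-j+1}|\mathcal F|\le\frac{3g}{m'}|\mathcal F|$$
members of $\mathcal F$. A maximal disjoint subclass therefore has $r_0\ge m'/(3g^2)>1$ members. Take $r=\lfloor r_0/2\rfloor\ge m/(18g^2)$ of them, and let their unions be the blocks.

Let the *pool* be $U=C\setminus\bigcup_jB_j$, so that $|U|\ge N/2$. Every block $B$ satisfies
$$\frac1{s|U|}\sum_{u\in B}\sum_{v\in U}w_{uv}\,y(v)\le4g\theta\le\Lambda\theta. \tag{4}$$
For $v\in U$, let $\mathcal B(v)$ consist of the blocks that contain a set of $Y(v)$. For $v\notin U$, let $\mathcal B(v)$ consist of the block containing $v$. The definition of $Y(v)$ in the first case, and cleanness in the second, give
$$\frac1{rs}\sum_{B\notin\mathcal B(v)}\sum_{u\in B}w_{uv}\le\frac{m\theta}r\le\Lambda^2\theta. \tag{5}$$

**Step 2: the crowd.** The verifier addresses items by *names*, which also range over $C$. Call the set of names $B_i$ *slot $i$*, and call the names in $U$ pool names. Draw a configuration $\omega$ of independent bits as follows.

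- For $i,j\le r$, the bit $\alpha_{ij}$ is one with probability $\min\{1,\Lambda/r\}$. If it is one, slot $i$ *hosts* block $B_j$.
- For a name $x\notin U$ and an item $u\notin U$, the bit $\xi_{xu}$ is one with probability $\min\{1,\Lambda/s\}$.
- For $x,u\in U$, the bit $\xi_{xu}$ is one with probability $\min\{1,\Lambda/|U|\}$.

Each pair $(x,u)$ with a bit $\xi_{xu}$ is a *role*. A pool role is *on* if $\xi_{xu}=1$. A role with $x$ in slot $i$ and $u\in B_j$ is on if $\alpha_{ij}=\xi_{xu}=1$.

Call $\omega$ *regular* if each of the following square matrices has a perfect matching and at most $2\Lambda$ ones in every row and column: the matrix $\alpha$, the pool part of $\xi$, and every slot-by-block part of $\xi$. By Hall's theorem, a given one of these matrices lacks a perfect matching with probability at most $\sum_{k\ge1}2N^{2k}e^{-\Lambda k/2}$. By Chernoff's bound, a given row or column has too many ones with probability at most $e^{-\Lambda/3}$. Thus $\omega$ is regular with probability at least $0.99$.

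For regular $\omega$, each name has at most $4\Lambda^2$ roles on. There is also a permutation $\sigma$ that maps slots onto blocks and the pool onto itself, with every role $(x,\sigma(x))$ on.

The crowd maintains a set of *released* blocks, initially empty. A slot is *open* if it hosts no released block. A pair of names is *live* if one name is in an open slot and the other is outside that slot. A pair that is not live is always answered "yes".

An *atom* of a live pair $\{x,x'\}$ is a pair of roles $(x,u),(x',v)$ with $u,v$ not in the same block. Its gap is $\Delta_{uv}$, and it is on if both roles are on. When a live pair is queried, the crowd acts as follows.

- It answers "yes" with probability $1/2$ plus the largest gap of an atom that is on. This largest gap is taken to be zero if no atom is on.
- Independently of the answer and of one another, the atoms that are on *fire*, each with probability $\min\{1,16\Lambda^2w_{uv}\}$.
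- For each fired atom, it releases the blocks in $\mathcal B(u)\cup\mathcal B(v)$.

For regular $\omega$, this is a crowd for the cluster renamed by $\sigma$. Indeed, for every live pair the atom $(x,\sigma(x)),(x',\sigma(x'))$ is on.

**Step 3: little is learned without a firing.** Condition on the verifier's coins. A *transcript* $h$ lists the queries, the answers, the fired atoms, and the bits $\alpha_{ij}$ for all $i$ and all released $B_j$. It determines which pairs are live. Let $\ell_\omega(h)$ be its probability given $\omega$.

A bit is *touched* if it is used by a fired atom or is one of the listed bits $\alpha_{ij}$. For a set $Z$ of ones of $\omega$, let $\omega\setminus Z$ be the configuration with those bits set to zero. We claim that
$$\Pr_\omega\big[\text{at some time }Z\text{ is untouched and }\ell_\omega(h)>2\ell_{\omega\setminus Z}(h)\big]\le2^{-\Lambda}. \tag{6}$$
By Ville's inequality, it suffices to show that
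$$\big(\ell_\omega(h)/\ell_{\omega\setminus Z}(h)\big)^\Lambda\cdot\mathbf 1\{Z\text{ untouched}\}$$
is a supermartingale under $\omega$.

Consider a live query, with "yes" probabilities $p=1/2+\Delta$ under $\omega$ and $p'\le p$ under $\omega\setminus Z$. Let $\pi$ be the probability under $\omega$ that no atom using $Z$ fires. Let $\rho$ be the likelihood ratio of the answer. The process is multiplied in expectation by at most $\pi^{\Lambda+1}\,\mathbb E_\omega\rho^\Lambda$. This is at most one if $p=p'$.

If $p\ne p'$, an atom of gap $\Delta$ that is on uses $Z$. Then either $\pi=0$, or $\Delta<1/(4\Lambda)$ and $\pi\le e^{-16\Lambda^2\Delta^2}$. In the second case $\rho\in[1-4\Delta,1+2\Delta]$ and
$$\mathbb E_\omega\rho-1=\frac{(p-p')^2}{p'(1-p')}\le6\Delta^2.$$
Hoeffding's lemma gives $\mathbb E_\omega\rho^\Lambda\le\mathbb E_\omega e^{\Lambda(\rho-1)}\le e^{11\Lambda^2\Delta^2}$. This proves (6).

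**Step 4: few blocks are released.** Call $(\omega,h)$ *good* if $\omega$ is regular and $\ell_\omega(h)\le2\ell_{\omega\setminus Z}(h)$ for every untouched set $Z$ of at most three ones. There are at most $2N^2$ bits. By (6) and a union bound, $(\omega,h)$ is good at all times with probability at least $0.98$.

Fix $h$. Let $Z$ be a set of at most three untouched bits, with prior probabilities $p_z$, and let $F$ be an event determined by the other bits. Then
$$\Pr[\text{good},\ Z\text{ all ones},\ F\mid h]\le16\Big(\prod_{z\in Z}p_z\Big)\Pr[F\mid h]. \tag{7}$$
To see this, set to zero those bits of $Z$ with $p_z\le1/2$. This map is injective on the configurations counted on the left, and it preserves $F$. The original prior probability is at most $\prod_{z\in Z}(2p_z)$ times the new one. The original likelihood is at most twice the new one.

Suppose the next query is a live pair $\{x,x'\}$, with $x$ in the open slot $i$. An atom $(x,u),(x',v)$ can be on only if the block $B_j$ containing $u$ is unreleased. In that case $\alpha_{ij}$ and $\xi_{xu}$ are untouched. We bound the expected number of new releases given $h$, counting them only when $(\omega,h)$ is good. There are two kinds of atoms.

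*First kind: $v\in U$, and $v$ has appeared in no fired atom.* Then $\xi_{x'v}$ is also untouched, and a firing releases at most $1+y(v)\le2y(v)$ blocks. Apply (7) to the three bits. By (4), the total contribution is at most
$$16\cdot\frac{\Lambda^3}{rs|U|}\cdot16\Lambda^2\sum_{u\notin U}\sum_{v\in U}2w_{uv}y(v)\le512\Lambda^6\theta.$$

*Second kind: all other $v$.* Here $B_j\notin\mathcal B(v)$, and a firing releases at most two new blocks. Apply (7) to $\alpha_{ij}$ and $\xi_{xu}$. Take $F_v$ to be the event that $(x',v)$ is on and $x'$ has at most $4\Lambda^2$ roles on. This event depends on neither bit, because $x'$ is outside slot $i$. By (5), the total contribution is at most
$$16\Lambda^2\cdot16\Lambda^2\cdot2\Lambda^2\theta\sum_v\Pr[F_v\mid h]\le2048\Lambda^8\theta.$$

The two contributions sum to at most $\Lambda^{10}\theta$ per query. Stop the verifier after $\lfloor Q/\Lambda^{14}\rfloor$ queries. By Markov's inequality and $r\ge m/\Lambda^2$, more than $r/(8\Lambda)$ blocks are released at good steps with probability at most $8/\Lambda\le0.08$. In a regular configuration each block has at most $2\Lambda$ hosts. So with probability at least $0.9$, at least $3r/4$ slots remain open.

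**Step 5: an open slot could be a separate cluster.** Fix $\omega$ and a slot $i$, and let $Z$ consist of the ones in row $i$ of $\alpha$. This set is untouched as long as the slot is open.

Under $\omega\setminus Z$, all pairs between slot $i$ and its complement are answered by fair coins. All other pairs are answered "yes" with probability at least $1/2$. Changing these probabilities by at most $\varepsilon$ gives a crowd for a two-cluster instance with all gaps $\varepsilon$. Letting $\varepsilon\to0$ shows that the stopped verifier accepts under $\omega\setminus Z$ with probability at most $0.1$.

By (6), it accepts under $\omega$ with slot $i$ open with probability at most $0.2+2^{-\Lambda}$. Averaging over $i$ and $\omega$, it accepts with at least $3r/4$ slots open with probability at most $\frac43(0.2+2^{-\Lambda})<0.27$. Its total acceptance probability is thus below $0.37$. Conditioning on regularity leaves this below $1/2$. ∎

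### 6.2. Proof of Theorem 4.4(2) and (3)

Take an algorithm that attains $T=\mathrm{OPT}(P)$, and now put $\Lambda=\lceil100\log_2n\rceil$. In each nonsingleton cluster choose a clean $Q_a$-hard family. Use independent crowds from Lemma 6.1 inside these clusters, and answer all other pairs correctly.

Simulate the algorithm and every answer except those to pairs inside $C_a$. Accept if $C_a$ is a cluster of the output. By soundness, this is a verifier for $C_a$. The algorithm is correct within $T$ queries with probability at least $0.8$. By Lemma 6.1, with probability at least $0.3$ it stops within $T$ queries and spends more than $Q_a/\Lambda^{14}$ of them inside $C_a$. Taking expectations and summing gives $T\ge0.3\sum_aQ_a/\Lambda^{14}$. Let $Q_a\to W_a^\circ$.

For the term $X/K$, consider two clusters with $n_a\le n_b$ and put $C=C_a\cup C_b$. The family $\{C_a\}$ satisfies the conditions of Definition 4.3 in $C$, and it is clean and $1/\bar w_{ab}$-hard. Run the construction of Lemma 6.1, which now has the single slot $C_a$ and the pool $C_b$. Negate all answers between the slot and the pool. This gives a crowd for the two clusters, each renamed within itself.

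Steps 1–4 are unchanged. The fair-coin crowd of Step 5 is also a limit of crowds for a one-cluster instance. So the conclusion of the lemma holds for any procedure that accepts with probability at most $1/10$ whenever $C$ is a single cluster.

Colour each pair $\{a,b\}$ by $a+b \bmod K$. Each colour class is a matching, and some class has $\sum1/\bar w_{ab}\ge X/K$. Use independent crowds on its pairs of clusters and sum as above. This gives $T\ge0.3X/(K\Lambda^{14})$ and proves part 2.

For part 3, choose a $Q_a$-hard family in each nonsingleton cluster and complete it to a partition using singletons. Form the corresponding doubling, with all free gaps equal to an $\varepsilon$ satisfying $\varepsilon^2\le\min_a1/Q_a$. For the copy $R'$ of a set $R$ of the family, we have $w(R',v)=w(R,v)$ if $v\in C_a\setminus R$. At every other item of the doubled cluster, $w(R',v)\le\varepsilon^2$.

At parameter $Q_a/2$, the yields of original items therefore do not increase, and every copy $v$ has $d(v)\le m\varepsilon^2\le m^2/Q_a$. The left side of (1) is at most $m^2/Q_a+m^2\varepsilon^2\le2m^2/Q_a$. So the copied family is clean and $Q_a/2$-hard. Apply part 2 to this doubling and to $P$, and let $Q_a\to W_a$. ∎

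### 6.3. Proof of Corollary 4.5

By Theorem 4.4(1) and (2), it suffices to compare $W$ and $W^\circ$ in one cluster of size $N$. Let $\mathcal S$ be a $Q$-hard family with $m$ sets.

*Ordered clusters: $W\le18W^\circ$.* A family with one set is clean, so assume $m\ge2$. List the sets as $R_1,\dots,R_m$ in decreasing order of their largest items. Put $k=\lfloor m/2\rfloor$ and $t_i=N+1-i$, and let $\mathcal A=\{\{t_1\},\dots,\{t_k\}\}$.

Every item of $R_j$ is at most $t_i$ when $j\ge i$. Hence $w(\{t_i\},v)\le w(R_i,v)$ if $v\notin R_i$, and $w(\{t_i\},v)\le w(R_m,v)$ if $v\in R_i$. It follows that $d_{\mathcal A}\le d$. At threshold $2m^2/Q$, it also follows that $y_{\mathcal A}\le y+1\le2y$. So $\mathcal A$ is $Q'$-hard for $Q'=k^2Q/(2m^2)\ge Q/18$.

By the ordering, $d_{\mathcal A}(t_i)\le d_{\mathcal A}(v)$ for each of the at least $N/2$ items $v\notin\bigcup\mathcal A$. The average of $d_{\mathcal A}$ is at most $m^2/Q$. Therefore $d_{\mathcal A}(t_i)\le2m^2/Q$, and $\mathcal A$ is clean.

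*Expansion $\phi$: $W\le W^\circ/\phi$.* The family of all singletons is clean and $N^2/D$-hard. For any $Q$-hard family, (1) gives $m\phi D/N\le m^2/Q$, so $Q\le N^2/(\phi D)$.

*All clusters: $W\le3N^{2/3}W^\circ$.* By averaging, some single set of $\mathcal S$ forms a clean $Q/m$-hard family.

Next, call $v$ a *hub* if $d(v)>m^2/Q$. By (1), the yields of the hubs sum to at most $N$. Form a graph on $\mathcal S$ by joining each set that contains a hub $v$ to the other members of $Y(v)$. It has at most $N$ edges, so Turán's theorem gives an independent subfamily of size $m'\ge m^2/(3N)$. This subfamily is clean and hard at the same threshold $m^2/Q$, which corresponds to the parameter $Q(m'/m)^2$. Thus
$$W^\circ\ge\frac{Q}{\min\{m,\,9N^2/m^2\}}\ge\frac Q{3N^{2/3}}.\qquad∎$$

### 6.4. Proof of Theorem 4.2

Take $K$ *cores*, where core $j$ has $K+1+j$ items, and one further item $z$. Pairs containing $z$ have gap $\Delta=1/n$, and all other pairs have gap $1/2$. In $P_j$, the clusters are the cores, with $z$ added to core $j$. Then $\beta\le2K$.

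An algorithm designed for $P_j$, or for a doubling of it, tests every pair at depth $4$, using $L=\Theta(\log n)$. With high probability this assembles each core with its copies and separates the resulting $K$ groups. If $z$ or its copy remains unattached, the group of core $j$ is identified by its size. At least a quarter of that group has gap $\Delta$ to the unattached item. Testing the item against 20 random members at depth $n^2$ attaches it with probability at least $0.99$. The algorithm outputs only a partition certified by its verdicts, so it is $1/10$-sound. Its cost is $O(n^2\log n)$.

Now suppose that a $1/10$-sound algorithm has expected cost at most $T$ against the exact crowd of every $P_j$. Let $P_0$ have the same gaps, with $z$ as a singleton cluster. Consider the event that the algorithm outputs the partition of $P_j$ within $10T$ queries. It has probability at least $0.8$ under $P_j$ and at most $0.1$ under $P_0$.

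For some $j$, the expected number of these queries between $z$ and core $j$ under $P_0$ is at most $10T/K$. Each contributes at most $22\Delta^2$ to the relative entropy between the two transcripts, and no other query contributes. Pinsker's inequality gives $220T\Delta^2/K\ge2(0.7)^2$. Hence $T=\Omega(Kn^2)$. ∎

## 7. Conclusion

Against the benchmark $\mathrm{OPT}^*$, the price of not knowing an arbitrary confusion matrix is $K$, up to logarithmic factors, when the clusters have comparable sizes. For a bounded number of such clusters, each ordered by difficulty, $H$ determines $\mathrm{OPT}$ itself up to logarithmic factors.

The main question left open is whether some algorithm achieves the same guarantee without doublings for every matrix. The obstacle is a hard family that is not clean, in which linking one group can expose a good representative for many others.
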